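# Minimum-Deviation Prescribed-Time Safety Without Peaking for a Chain of Integrators Under Bounded Commands

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an operator's command would carry the output a distance $D$ past a barrier, every safe output must deviate from the commanded one by at least $D$, even when the whole command is known in advance. We construct a causal safety filter that attains this bound exactly, for every command and every relative degree $n\ge2$. We assume an undisturbed chain of integrators, a barrier known in advance, a known bound $M$ on the command, and an initial state from which some input bounded by $M$ is safe. The filter's input never exceeds $C_nM$, where $C_n$ depends only on $n$. It acts only near actual violations, and it rejoins the commanded trajectory in finite time once a prescribed-time barrier is lifted.

Two further results hold under the same assumptions, for $0<\varepsilon\le1$. If the input is limited to $(1+\varepsilon)M$, the best worst-case deviation is of order $\varepsilon^{1-n}D$. For vector outputs confined to moving convex sets, input $C_nM/\varepsilon$ suffices to come within a factor $1+\varepsilon$ of the least peak deviation of any noncausal safe input bounded by $M$. The order $1/\varepsilon$ is sharp for the maximum norm. We illustrate the main design on the double integrator.

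## I. Introduction

### A. Conservatism and peaking at high relative degree

A safety filter modifies an operator's command so that the plant respects a constraint. At high relative degree, the standard filters use control barrier functions (CBFs) [4], [16], [25], arranged in a chain that goes back to non-overshooting backstepping [13]. Their tuning poses a dilemma. Low gains override harmless commands, while high gains produce the large transients known as peaking [20].

Abel, Steeves, Krstić, and Janković [1] introduced prescribed-time safety (PTSf) to ease this dilemma when the barrier is lifted at a known time $T$. Their gains start small and diverge at $T$, which allows the output to reach the barrier by then. The design was extended to strict-feedback systems in [2], and homogeneous fixed-time filters were developed in [17]. These works make the filter less conservative, but they do not determine how little conservatism is possible without peaking.

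There is an obvious lower bound. If the commanded output violates the barrier by $D$, a filter must at some time displace it by $D$. We ask whether a filter that cannot see future commands, and whose input stays bounded, can get by with exactly that displacement.

### B. The "reflection" roots of minimum-deviation filters

At relative degree one the answer is classical. Skorokhod's reflection map [18] subtracts from the commanded output the largest violation seen so far. This is causal, needs no more input than the command, and displaces the output by exactly $D$.

At higher relative degree a running maximum is not smooth enough, and higher-order reflection laws use impulsive inputs [3]. A bounded input must start to displace the output before the violation occurs, while its depth is still unknown. Too little displacement is unsafe, and too much overshoots $D$. The displacement therefore has to solve a non-overshooting problem whose setpoint is revealed only during the maneuver.

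### C. Minimum-deviation PTSf

Theorem 1 solves this problem for the chain of integrators. It assumes a known barrier, commands bounded by a known $M$, and the existence of one safe input bounded by $M$. The peak deviation is exactly $D$ and the input is at most $C_nM$. The guarantee is also local: the displacement at each instant is no larger than an actual violation nearby. In particular, a safe operator is never overridden.

Theorem 5 finds the sharp order of the deviation when the actuator is only slightly stronger than the operator. It also shows that, for a given command signal, no filter of the usual form $\min\{u_{\rm nom},\alpha\}$ can guarantee any finite multiple of $D$. Theorem 6 treats vector outputs and moving convex safe sets.

These guarantees differ from existing notions of minimal intervention. Least-restrictive and backup filters [24], [11], and higher-order shields [6], concern which inputs are permitted. Reference governors [10] and predictive CBFs [5] use forecasts to reduce intervention. Inverse optimal filters [12] optimize a cost constructed along with the filter. Output violation compensation [23] shares our aim of preserving the unconstrained response. The closest benchmark appears in regret-optimal and competitive synthesis under constraints [14], [8], which compares linear discrete-time policies with noncausal ones under quadratic costs. To our knowledge, none of these results gives a causal, bounded-input filter whose deviation equals the noncausal minimum on every command.

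Several ingredients are borrowed:

- The unfiltered copy of the plant comes from model-recovery anti-windup [21], and the braking prediction from backup filters [11].
- Spreading a task between its arrival and its deadline is the idea of average-rate scheduling [26].
- We use monotonicity of maximizers [22] and an envelope formula [15], both proved below in the form needed.
- Local solutions are joined by a Whitney decomposition [19], as in noncausal smooth selection [9].

The main new step is to assign each increment of the unavoidable violation a deadline, namely the time at which the predicted violation is largest. These deadlines never move backward. That fact yields both safety and the input bound.

## II. Problem Description and Preliminaries

### A. Problem Description

For $n\ge2$ and $t\ge0$, the plant is

$$
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u,\qquad y=x_1. \tag{1}
$$

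A trajectory is *safe* if $y(t)\le b(t)$ for all $t$. The barrier $b:[0,\infty)\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, bounded below, and known in advance. The PTSf problem of [1] has $b=b_T$, which is $0$ on $[0,T]$ and $+\infty$ afterward. Perpetual safety has $b\equiv0$.

We fix a known $M>0$ and make two assumptions.

- **(A1)** The command $u_{\rm nom}$ is measurable and $|u_{\rm nom}|\le M$.
- **(A2)** Some input with $|u|\le M$ is safe from $x(0)$.

For $b=b_T$, every state with $x_1(0)<0$ satisfies (A2) once $M$ is at least the finite number

$$
\sup_{0<t\le T}\frac{n!}{t^n}\sum_{i=0}^{n-1}x_{i+1}(0)\frac{t^i}{i!}.
$$

A *filter* is a map $u_{\rm nom}\mapsto u$, which may depend on $M$, $b$, and $x(0)$. It is *causal* if commands that agree on $[0,t]$ produce inputs that agree almost everywhere on $[0,t]$.

Let $\hat x$ solve (1) from $x(0)$ with input $u_{\rm nom}$, and let $r=\hat x_1$ be the *nominal output*. If the command comes from a feedback law, we evaluate that law at $\hat x$. Then $\hat x$ is the unfiltered closed-loop response, and (A1) is a bound along it.

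Define the *violation*, its *depth*, and the *displacement* by

$$
g=(r-b)_+,\qquad D=\sup_{t\ge0}g(t),\qquad e=r-y.
$$

Safety means $e\ge r-b$. Hence every safe trajectory, causal or not, has $\sup|e|\ge D$.

### B. Preliminaries

The letter $C$ denotes constants that depend only on $n$. Bounds on inputs and on $n$th derivatives hold almost everywhere. Set

$$
k(s)=\frac{s_+^{n-1}}{(n-1)!},\qquad \delta=u_{\rm nom}+M\in[0,2M].
$$

The *braking prediction* $r_a$ is the output produced by $u_{\rm nom}$ up to time $a$ and by $-M$ afterward. It is known at time $a$, and

$$
r_a(\sigma)=r_0(\sigma)+\int_0^a\delta(\xi)k(\sigma-\xi)\,d\xi. \tag{2}
$$

Since $k\ge0$ and $n!\ge2$, assumptions (A1) and (A2) give

$$
r_0\le b,\qquad 0\le r(\sigma)-r_a(\sigma)\le M(\sigma-a)_+^n. \tag{3}
$$

For $f:[0,\infty)\to[0,\infty)$, define the *envelope*

$$
f^*(t)=\sup\left\{f(\sigma):\ \sigma\ge0,\ \ f(\sigma)>\frac{M|t-\sigma|^n}{n!}\right\}, \tag{4}
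$$

with $\sup\emptyset=0$. It spreads each value of $f$ over the time that input $M$ needs to cover that distance from rest. We have $f\le f^*\le\sup f$, and $f^*$ is monotone in $f$. Moreover,

$$
M\lambda^n\le f^*(t)\ \text{ and }\ |\sigma-t|\le\lambda
\quad\Longrightarrow\quad f(\sigma)\le f^*(t), \tag{5}
$$

because either $f(\sigma)\le M\lambda^n$ or $\sigma$ is counted in (4).

We use the standard interpolation inequality [7, Ch. 2]: on an interval of length $h$,

$$
\|f^{(j)}\|_\infty\le C\left(h^{-j}\|f\|_\infty+h^{n-j}\|f^{(n)}\|_\infty\right),\qquad 0\le j\le n. \tag{6}
$$

Applying linear functionals extends (6), with the same constant, to functions with values in any finite-dimensional normed space.

Finally, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.

## III. $N$th-Order Minimum-Deviation Design

We design the displacement $e$ and apply

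$$
u=u_{\rm nom}-e^{(n)}. \tag{7}
$$

The building block is the monotone step

$$
\phi(\theta)=(n-1)\gamma\int_0^{\min\{\theta,1\}}\xi^{n-2}(1-\xi)^n\,d\xi,
\qquad \gamma=\binom{2n-1}{n}, \tag{8}
$$

which satisfies $\phi(0)=0$ and $\phi(\theta)=1$ for $\theta\ge1$.

Consider first a single time window $W=[\alpha,\beta]$. At time $a\in W$, the violation in $W$ that the operator can no longer avoid is

$$
d(a)=\max_{\sigma\in W}\,(r_a(\sigma)-b(\sigma))_+. \tag{9}
$$

Let the *deadline* $\tau(a)$ be the largest maximizer if $d(a)>0$, and let $\tau(a)=\alpha$ otherwise. The largest maximizer exists by semicontinuity. With $s(a)=(\tau(a)-a)_+$, define

$$
e_W(t)=d(\alpha)+\int_\alpha^t\delta(a)\,k(s(a))\,\phi\!\left(\frac{t-a}{s(a)}\right)da,\qquad t\in W, \tag{10}
$$

where the integrand is zero if $s(a)=0$. We will see that $\delta\,k(s)=\dot d$. Thus (10) delivers each increment of $d$ by its deadline, without overshoot.

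The function $e_W$ never decreases. To return to the nominal trajectory, we use a succession of windows whose lengths follow the time scale

$$
\Lambda(t)=\inf\left\{\lambda\ge0:\ r_t(\sigma)-b(\sigma)\le M(\lambda+|\sigma-t|)^n\ \text{ for all }\sigma\ge0\right\}. \tag{11}
$$

Put $H=\Lambda/16$. A dyadic interval is $I=[a,a+h)$, where $h$ is an integer power of $2$ and $a/h$ is a nonnegative integer. Call it *good* if $h\le H(a)$. A *tile* is a good interval that is maximal under inclusion.

The window of the tile $I$ is $W_I=[a,a+3h]$, and we write $e_I=e_{W_I}$. Lemma 4 shows that every tile $I$ has an adjacent preceding tile $I^-$, and that $I\subset W_{I^-}$. On $I$, set

$$
e(t)=e_{I^-}(t)+\chi\!\left(\frac{t-a}{h}\right)\big(e_I(t)-e_{I^-}(t)\big), \tag{12}
$$

and set $e=0$ outside the tiles.

**Theorem 1.** *Under (A1) and (A2), the filter (7)–(12) is causal and has the following properties for every command.*

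1. *For all $t\ge0$,*
$$
g(t)\le r(t)-y(t)\le g^*(t). \tag{13}
$$
*In particular, the trajectory is safe and $\sup|y-r|=D$. No safe input, however large and whether causal or not, achieves less.*

2. *The input and the remaining states satisfy*
$$
|u|\le CM,\qquad |x_{j+1}(t)-\hat x_{j+1}(t)|\le CM^{j/n}g^*(t)^{1-j/n},\quad 1\le j<n. \tag{14}
$$

3. *On the set $\{g^*=0\}$, we have $x=\hat x$, and $u=u_{\rm nom}$ almost everywhere.*

**Remark 1 (Recovery).** For $b=b_T$, item 3 gives $x(t)=\hat x(t)$ for all $t\ge T+(n!D/M)^{1/n}$. Recovery also occurs between violations. Suppose that some safe input with $|u-u_{\rm nom}|\le M$, possibly noncausal, has the nominal state at time $t$. Taylor's formula then gives $g(\sigma)\le M|\sigma-t|^n/n!$ for all $\sigma$. Thus $g^*(t)=0$, and our filter has the nominal state at $t$ as well.

**Remark 2 (Handover at $T$).** For $b=b_T$ one may instead use the single window $W=[0,T]$, for which $d(0)=0$. By Lemma 2 below, this filter is safe, has peak deviation $D$, and gives

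$$
x(T)=\hat x(T)-(D,0,\dots,0)^\top,\qquad |u-u_{\rm nom}|\le n^24^nM\ \text{ on }[0,T].
$$

The remaining offset can be removed in any prescribed time $\bar T$ by the ramp $D(1-\chi((t-T)/\bar T))$, using extra input at most $CD/\bar T^n$.

The rate $4^n$ is necessary for such a handover. Take $x(0)=0$ and $u_{\rm nom}\equiv M$, so that safety requires

$$
\frac{MT^n}{n!}\le e(T)=\int_0^Tk(T-t)e^{(n)}(t)\,dt.
$$

Matching the other states at $T$ makes $e^{(n)}$ orthogonal to polynomials of degree at most $n-2$. The monic Chebyshev polynomial of the second kind of degree $n-1$ on $[0,T]$ has $L^1$ norm $4^{1-n}T^n$. Hence $\|e^{(n)}\|_\infty\ge4^{n-1}M/n$.

**Remark 3 (Jerk and nonlinear plants).** The input (7) may jump. If $u_{\rm nom}$ is $M$-Lipschitz, one can treat $u$ as an additional state with $u(0)=u_{\rm nom}(0)$. Provided (A2) holds for the extended chain, Theorem 1 then gives peak deviation $D$ with $|\dot u|\le CM$.

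Now consider a plant globally of the form $y^{(n)}=F(x)+G(x)u$, where $x=(y,\dots,y^{(n-1)})$, the functions $F,G$ are locally Lipschitz, and $G\ne0$. Impose (A1) on $r^{(n)}$ and (A2) on $y^{(n)}$. The input $u=(r^{(n)}-e^{(n)}-F(x))/G(x)$ yields (13) and the state bounds in (14). It is bounded whenever $\hat x$ is bounded.

**Remark 4 (Scope).** The filter has memory, and its tiles accumulate where an intervention begins or ends. The constant in (14) is large and has not been optimized. We do not treat disturbances, measurement noise, or sampling.

## IV. Proof of Theorem 1

Three lemmas prepare the proof. The first solves the problem on one window, the second controls the time scale, and the third joins the windows.

**Lemma 2.** *The function $e_W$ depends causally on the command, has a Lipschitz $(n-1)$th derivative, and satisfies*

$$
g\le e_W\le\max_Wg,\qquad |e_W^{(n)}|\le n^24^nM\qquad\text{on }W.
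$$

*Its derivatives of orders $1,\dots,n-1$ vanish at $\alpha$ and $\beta$, and $e_W(\beta)=\max_Wg$.*

*Proof.* Causality is clear from (9) and (10).

*Step 1: the deadline is nondecreasing.* By (2), $d$ is nondecreasing and Lipschitz. Let $a<a'$. If $d(a)=0$, then $\tau(a)=\alpha\le\tau(a')$.

Suppose $d(a)>0$. By (2), $r_{a'}-r_a$ is nondecreasing in $\sigma$. So at every point of $W$ before $\tau(a)$, the function $r_{a'}-b$ is no larger than at $\tau(a)$. Its largest maximizer therefore satisfies $\tau(a')\ge\tau(a)$.

*Step 2: no overshoot.* Evaluating (2) at the two deadlines gives

$$
\int_a^{a'}\delta(\xi)k(\tau(a)-\xi)\,d\xi
\le d(a')-d(a)
\le\int_a^{a'}\delta(\xi)k(\tau(a')-\xi)\,d\xi.
$$

This remains true if $d(a)$ or $d(a')$ is zero, since the corresponding integral then vanishes. Almost every $a$ is both a Lebesgue point of $\delta$ and a continuity point of the monotone function $\tau$. Hence

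$$
\dot d(a)=\delta(a)k(s(a))\quad\text{almost everywhere}. \tag{15}
$$

Since $0\le\phi\le1$ and $r_t\le r$, we obtain $0\le e_W(t)\le d(t)\le\max_Wg$.

*Step 3: safety.* For $0<\theta\le1$, the quotient

$$
\frac{\phi(\theta)}{\theta^{n-1}}=(n-1)\gamma\int_0^1\xi^{n-2}(1-\theta\xi)^n\,d\xi
$$

decreases in $\theta$ and equals $1$ at $\theta=1$. Thus $\phi(\theta)\ge\theta^{n-1}$ on $[0,1]$.

Fix $t\in W$. By Step 1, there is $a_*\in[\alpha,t]$ such that $\tau(a)\le t$ on $[\alpha,a_*)$ and $\tau(a)>t$ on $(a_*,t]$. On the first interval, the integrand in (10) equals $\dot d(a)$. On the second, it is at least $\delta(a)k(t-a)$. Using (9) and (2),

$$
e_W(t)\ge d(a_*)+\int_{a_*}^t\delta(a)k(t-a)\,da\ge r(t)-b(t).
$$

Together with $e_W\ge0$, this gives $e_W\ge g$.

*Step 4: derivatives.* The function $\phi$ is $C^n$ on $[0,\infty)$, and $\phi^{(j)}(0)=0$ for $j\le n-2$. Write $\theta=(t-a)/s(a)$, and restrict all integrals to $\{s>0\}$. For $1\le j<n$,

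$$
e_W^{(j)}(t)=\int_\alpha^t\delta(a)\frac{s(a)^{n-1-j}}{(n-1)!}\,\phi^{(j)}(\theta)\,da.
$$

These derivatives vanish at $t=\alpha$. At $t=\beta$ every $\theta$ is at least $1$, so they vanish there too, and $e_W(\beta)=d(\beta)=\max_Wg$.

Let $\psi=\phi^{(n-1)}/(n-1)!$, so that $\psi(0)=\gamma$. Substituting $\psi(\theta)=\gamma+\int_0^\theta\psi'$ and using Fubini's theorem shows that $e_W^{(n-1)}$ is absolutely continuous, with

$$
e_W^{(n)}(t)=\gamma\,\delta(t)\mathbf 1_{\{s(t)>0\}}+\int_\alpha^t\delta(a)\frac{\psi'(\theta)}{s(a)}\,da. \tag{16}
$$

To bound $\psi'$, put $Q_0=\theta^{n-1}(1-\theta)^{n-1}$ and $Q_1=\theta^{n-2}(1-\theta)^n$. Then

$$
(n-1)Q_1=(1-\theta)Q_0'+(n-1)Q_0.
$$

Differentiating $n-1$ times gives $(n-1)Q_1^{(n-1)}=(1-\theta)Q_0^{(n)}$. Rodrigues' formula states that $Q_0^{(n-1)}=(n-1)!\,P_{n-1}(1-2\theta)$, where $P_{n-1}$ is the Legendre polynomial. Hence $\psi'=-2\gamma(1-\theta)P_{n-1}'(1-2\theta)$ on $[0,1]$. Since $|P_{n-1}'|\le n(n-1)/2$ on $[-1,1]$,

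$$
|\psi'(\theta)|\le\gamma\, n(n-1)(1-\theta)_+.
$$

*Step 5: unfinished steps do not pile up.* Put $q(\xi)=(\tau(t-\xi)-t)_+$ for $0<\xi\le t-\alpha$, and $q(\xi)=0$ for larger $\xi$. By the last bound, the integral in (16) has absolute value at most

$$
2M\gamma\, n(n-1)\int_0^\infty\frac{q(\xi)}{(q(\xi)+\xi)^2}\,d\xi. \tag{17}
$$

By Step 1, $q$ is nonincreasing. If $q\equiv0$, then (17) vanishes. Otherwise let $\xi_0=\sup\{\xi:q(\xi)>\xi\}$, which is positive and finite. We have $q(\xi)\ge\xi_0$ for $\xi<\xi_0$, and $q(\xi)\le\xi_0$ for $\xi>\xi_0$.

For fixed $\xi$, the map $q\mapsto q/(q+\xi)^2$ increases on $[0,\xi]$ and decreases afterward. In both ranges the integrand in (17) is therefore at most $\xi_0/(\xi_0+\xi)^2$, whose integral is $1$. Consequently,

$$
|e_W^{(n)}|\le2\gamma(n^2-n+1)M\le n^24^nM. \qquad\blacksquare
$$

**Lemma 3.** *The function $\Lambda$ is $2$-Lipschitz, $\Lambda(0)=0$, and $g\le M\Lambda^n\le g^*$.*

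*Proof.* By (3), $\Lambda(0)=0$. Suppose that $\lambda$ satisfies the condition in (11) at time $t$. Given $t'$ and $\sigma$, put $\Delta=|t-t'|$ and $A=\lambda+|\sigma-t'|+\Delta$. By (2),

$$
|r_{t'}(\sigma)-r_t(\sigma)|\le2M\Delta\,k(A)\le nM\Delta A^{n-1}.
$$

It follows that

$$
r_{t'}(\sigma)-b(\sigma)\le M(A^n+n\Delta A^{n-1})\le M(A+\Delta)^n.
$$

So $\lambda+2\Delta$ satisfies the condition at $t'$. This proves that $\Lambda$ is finite and $2$-Lipschitz.

Taking $\sigma=t$ in (11) gives $g\le M\Lambda^n$. If $0\le\lambda<\Lambda(t)$, then some $\sigma$ satisfies

$$
g(\sigma)\ge r_t(\sigma)-b(\sigma)>M(\lambda+|\sigma-t|)^n.
$$

This $\sigma$ is counted in (4), so $g^*(t)>M\lambda^n$. Let $\lambda\uparrow\Lambda(t)$. $\blacksquare$

**Lemma 4.** *Let $H:[0,\infty)\to[0,\infty)$ be $\frac18$-Lipschitz with $H(0)=0$.*

(a) *The tiles partition $\Omega=\{H>0\}$. On the closure of a tile $I$ of length $h$,*

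$$
\tfrac78h\le H\le\tfrac94h. \tag{18}
$$

*The tile $I$ has an adjacent predecessor $I^-$ of length between $h/2$ and $2h$. For $t\in I$, both $W_I$ and $W_{I^-}$ contain $t$ and lie within distance $4h$ of it. Both tiles are determined by $H$ on $[0,t]$.*

(b) *Suppose that each tile $J$, of length $h_J$, carries a scalar or vector function $e_J$ with $|e_J|\le Ah_J^n$ and $|e_J^{(n)}|\le A$ on $W_J$. Then the function $e$ defined by (12) has a Lipschitz $(n-1)$th derivative, and*

$$
|e^{(j)}|\le CAH^{n-j}\quad(0\le j<n),\qquad |e^{(n)}|\le CA\,\mathbf 1_\Omega.
$$

*Proof.* (a) The Lipschitz bound gives $H\ge7h/8$ on the closure of any good interval. Thus good intervals lie in $\Omega$, and those containing a given point have bounded length. Every sufficiently short dyadic interval containing a point of $\Omega$ is good. Since dyadic intervals are nested or disjoint, the tiles partition $\Omega$.

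The dyadic parent of a tile is not good, so $H<2h$ at its left endpoint. The Lipschitz bound then gives the upper bound in (18).

By (18), the tiles are locally finite in $\Omega$, and their endpoints belong to $\Omega$. Since $0\notin\Omega$, every tile has a predecessor. Applying (18) at the common endpoint bounds the ratio of their lengths by $18/7$. The ratio is a power of $2$, so it is at most $2$. The assertions about the windows follow.

Finally, whether an interval is good is decided at its left endpoint. Hence $H$ on $[0,t]$ determines the tile containing any point of $\Omega\cap[0,t]$.

(b) By (6), $|e_J^{(j)}|\le CAh_J^{n-j}$. Leibniz's rule and (18) give the stated bounds on each tile. Near the junction of $I^-$ and $I$, the function $e$ equals $e_{I^-}$, so there is no loss of smoothness inside $\Omega$.

Let $E_j=e^{(j)}$ on $\Omega$ and $E_j=0$ elsewhere. For $j<n$, the bound $|E_j|\le CAH^{n-j}$ makes $E_j$ continuous and zero at the finite endpoints of the components of $\Omega$. Summing over these components gives $E_j(t)=\int_0^tE_{j+1}$. This proves (b). $\blacksquare$

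*Proof of Theorem 1.* By Lemma 3, Lemma 4 applies to $H=\Lambda/16$. For a tile $I=[a,a+h)$, inequality (18) gives $\Lambda(a)\le36h$. Lemma 2, together with (3) and (11), yields

$$
0\le e_I\le\max_{W_I}g\le M(\Lambda(a)+3h)^n+M(3h)^n\le CMh^n.
$$

Lemma 4(b) therefore applies with $A=CM$. In particular, $e$ and its first $n-1$ derivatives vanish at $0$, so (7) produces $y=r-e$. Combining the bounds of Lemma 4(b) with $M\Lambda^n\le g^*$ proves items 2 and 3. The filter is causal because $\Lambda$, the tiles, and the functions $e_I$ are causal.

It remains to prove (13). Outside $\Omega$, Lemma 3 gives $g=0=e$. If $t$ lies in a tile $I$, then $W_I$ and $W_{I^-}$ lie within distance $4h\le\Lambda(t)$ of $t$. By (5) and Lemma 3, $g\le g^*(t)$ on both windows. Lemma 2 then places $e_I(t)$ and $e_{I^-}(t)$ in $[g(t),g^*(t)]$. Their convex combination $e(t)$ lies in the same interval. $\blacksquare$

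## V. Actuator-Limited Design

Theorem 1 lets the filter use more input than the operator. We now determine what is lost when the margin is small. A filter has *ratio* $\rho$ if it is causal and, for every command satisfying (A1), it is safe and

$$
\sup_{t\ge0}|y(t)-r(t)|\le\rho D.
$$

**Theorem 5.** *Let $0<\varepsilon\le1$.*

1. *Under (A2), there is a filter with $|u|\le(1+\varepsilon)M$ and ratio $C\varepsilon^{1-n}$.*

*For the next two items, let $b=b_T$. Suppose that some command satisfying (A1) brings $x(0)$ safely to the origin at time $T/2$.*

2. *Every filter with $|u|\le(1+\varepsilon)M$ and ratio $\rho$ has*
$$
\rho\ge\frac{(n-1)^{n-1}}{n^n}\,\frac{(1+\varepsilon)^n}{\varepsilon^{n-1}}.
$$

3. *No filter with $u\le u_{\rm nom}$ on $[0,T)$ has a finite ratio, whatever the size of its input.*

*Proof of item 1.* Here let $d(t)=\sup_{\sigma\ge0}(r_t(\sigma)-b(\sigma))_+$. This function is nondecreasing, with $d(0)=0$ and $d\le D$. It is finite and continuous because $b$ is bounded below and $r_t(\sigma)\to-\infty$ as $\sigma\to\infty$, locally uniformly in $t$. Put

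$$
\eta=\frac\varepsilon2,\qquad w=\frac\delta M+\eta,\qquad L=4\left(\frac{n!\,d}{M}\right)^{1/n},
$$

$$
m(t)=\min_{0\le a\le t}\left\{L(a)+\int_a^tw\right\}.
$$

Then $m(0)=0$, $m\le L$, and $m(t')\le m(t)+\int_t^{t'}w$ for $t<t'$. Since $L$ is nondecreasing, so is $m$. Thus $0\le\dot m\le w\le3$.

If $t_0$ attains the minimum defining $m(t)$, then

$$
m(t)=L(t_0)+\int_{t_0}^tw\ \ge\ m(t_0)+\int_{t_0}^tw\ \ge\ m(t).
$$

Equality holds throughout, so

$$
m(t_0)=L(t_0),\qquad \dot m=w\ \text{ almost everywhere on }[t_0,t]. \tag{19}
$$

Fix a smooth nondecreasing $\omega$ on $[0,\infty)$ that equals $k$ on $[0,1]$ and is constant on $[2,\infty)$. With $R=\max\{n,\|\omega^{(n)}\|_\infty\}/\eta$, apply (7) to the causal displacement

$$
e(t)=M\int_0^t(Rm(a))^{n-1}\,\omega\!\left(\frac{t-a}{Rm(a)}\right)\dot m(a)\,da, \tag{20}
$$

where the integrand is zero if $m(a)=0$. The deviation bound is immediate:

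$$
0\le e\le M\omega(2)R^{n-1}m^n/n\le C\varepsilon^{1-n}D.
$$

To bound the input, differentiate as in (16):

$$
e^{(n)}(t)=M\dot m(t)+\frac MR\int_0^t\omega^{(n)}\!\left(\frac{t-a}{Rm(a)}\right)\frac{\dot m(a)}{m(a)}\,da.
$$

Only points with $Rm(a)\le t-a\le2Rm(a)$ contribute. Two such points $a<a'$ satisfy $Rm(a')\le t-a\le2Rm(a)$. The integral of $\dot m/m$ over all of them is therefore at most $\ln2$, and the second term has absolute value at most $\eta M$. Since $u_{\rm nom}-M\dot m\in[-(1+\eta)M,M]$, we obtain $|u|\le(1+\varepsilon)M$.

For safety, fix $t$ and take $t_0$ as in (19). The factor multiplying $\dot m(a)$ inside the integral (20) is nondecreasing in $t$ and is at least $k(\min\{t-a,Rm(a)\})$. If $a\le t_0$ and $m(a)\le m(t_0)/4$, then

$$
t_0-a\ge\frac{m(t_0)-m(a)}3\ge m(a).
$$

Hence $[0,t_0]$ contributes at least $M\int_0^{m(t_0)/4}k=d(t_0)$ to $e(t)$.

Let $\ell=t-t_0$. On $[t_0,t]$, the minimum above differs from $t-a$ only where $m(a)<\ell/R$. The integral of $w=\dot m$ over that set is at most $\ell/R$. Therefore

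$$
e(t)\ge d(t_0)+\int_{t_0}^t\delta(a)k(t-a)\,da+\frac{\eta M\ell^n}{n!}-\frac{M\ell\,k(\ell)}R.
$$

The last two terms have a nonnegative sum because $R\ge n/\eta$. By (2), the first two sum to at least $r(t)-b(t)$. This proves safety.

*Proof of items 2 and 3.* We use the following fact. If $f$ and its first $n-1$ derivatives vanish at $0$, and $f^{(n)}\ge0$, then

$$
\frac{f(\xi)}{\xi^{n-1}}=\int_0^\xi k\!\left(1-\frac a\xi\right)f^{(n)}(a)\,da
\quad\text{is nondecreasing.} \tag{21}
$$

Let the *base command* bring the state safely to the origin at $T/2$ and vanish afterward. It has $D=0$. By causality, a filter with finite ratio keeps $e=0$ for as long as the command agrees with it.

For item 2, let $0<h<T/2$, and switch from the base command to the constant $M$ at time $T-h$. Then $D=Mh^n/n!$, and $e^{(n)}\ge-\varepsilon M$ after the switch. Apply (21) to

$$
f(\xi)=e(T-h+\xi)+\varepsilon M\xi^n/n!.
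$$

Safety gives $f(h)\ge(1+\varepsilon)D$. For every $\lambda\ge1$, it follows that

$$
e(T-h+\lambda h)\ge\lambda^{n-1}(1+\varepsilon-\varepsilon\lambda)D.
$$

The choice $\lambda=(n-1)(1+\varepsilon)/(n\varepsilon)\ge1$ proves item 2.

For item 3, add to the base output a small, smooth, nonnegative bump supported in $[T/2,T/2+h]$, with height $D>0$. Safety forces $e\ge D$ somewhere in that interval. Since $e^{(n)}\ge0$, (21) gives

$$
e(T/2+\lambda h)\ge\lambda^{n-1}D\qquad\text{for }1\le\lambda<T/(2h).
$$

Letting $h\to0$ rules out every finite ratio. $\blacksquare$

**Remark 5.** The loss in item 2 is due to causality. For small $h$, a noncausal input bounded by $M$ can create the offset $D$ during $[T/2,3T/4]$ and then copy the command. Note also that (20) controls only the peak deviation. Unlike (12), it does not return to the nominal trajectory by itself.

## VI. Design for Convex Safe Sets

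Now let $y$, $u$, and $u_{\rm nom}$ take values in $\mathbb R^N$, with an arbitrary norm $|\cdot|$. Safety means $y(t)\in K(t)$, where the sets $K(t)$ are closed, convex, and known in advance. No regularity in $t$ is required.

Let $\mathcal Y$ be the set of safe outputs generated from $x(0)$ by inputs bounded by $M$. Assumption (A2) says that $\mathcal Y\ne\emptyset$. A noncausal competitor may choose any $z\in\mathcal Y$ after seeing the entire command.

**Theorem 6.** *Let $0<\varepsilon\le1$. Under (A1) and (A2), there is a causal safe filter with $|u|\le CM/\varepsilon$ such that*

$$
|y(t)-r(t)|\le(1+\varepsilon)\,|z-r|^*(t)\qquad\text{for all }t\ge0,\ z\in\mathcal Y. \tag{22}
$$

*The constant does not depend on $N$, the norm, or the sets. In particular,*

$$
\sup|y-r|\le(1+\varepsilon)\inf_{z\in\mathcal Y}\sup|z-r|. \tag{23}
$$

*Conversely, for each $\varepsilon$ there is an instance in $\mathbb R^3$, with the maximum norm, in which every causal safe filter satisfying (23) needs $\|u\|_\infty\ge M/(4\varepsilon)$ for some command.*

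*Proof.* Let $\bar r_t$ be the output produced by $u_{\rm nom}$ up to time $t$ and by zero input afterward. Then $|r(\sigma)-\bar r_t(\sigma)|\le M(\sigma-t)_+^n/n!$. Redefine $\Lambda(t)$ as the infimum of those $\lambda\ge0$ for which some $z\in\mathcal Y$ satisfies

$$
|z(\sigma)-\bar r_t(\sigma)|\le M(\lambda+|\sigma-t|)^n\qquad\text{for all }\sigma\ge0.
$$

Any $z\in\mathcal Y$ shows that $\Lambda(0)=0$. The computation in Lemma 3, with $z$ held fixed, shows that $\Lambda$ is $2$-Lipschitz. If $\Lambda(t)=0$, then taking $\sigma=t$ gives $r(t)\in K(t)$, since $K(t)$ is closed.

Fix $z\in\mathcal Y$ and put $f=|z-r|$. If $0\le\lambda<\Lambda(t)$, then some $\sigma$ satisfies

$$
f(\sigma)>M(\lambda+|\sigma-t|)^n-\frac{M|\sigma-t|^n}{n!}\ge M\lambda^n+\frac{M|\sigma-t|^n}{n!}.
$$

Hence

$$
M\Lambda^n\le f^*. \tag{24}
$$

Form the tiles using $H=\varepsilon^{1/n}\Lambda/16$. At the start of a tile $I=[a,a+h)$, choose $z_I\in\mathcal Y$ so that $\max_{W_I}|z_I-\bar r_a|$ is within $Mh^n$ of its infimum. Make this choice by a fixed rule depending only on $I$ and $\bar r_a$. Put $e_I=r-z_I$, and use (12) and (7).

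This filter is causal. We have $|e_I^{(n)}|\le2M$. Since $2\cdot3^n/n!+1\le4^n$, the choice of $z_I$ also gives

$$
\max_{W_I}|e_I|\le\min\left\{\max_{W_I}f,\ M(\Lambda(a)+3h)^n\right\}+M(4h)^n. \tag{25}
$$

By (18), $\Lambda(a)\le36\varepsilon^{-1/n}h$. Thus Lemma 4(b) applies with $A=CM/\varepsilon$, which gives $y=r-e$ and the input bound. On a tile, $y$ is a convex combination of $z_{I^-}$ and $z_I$, so it is safe. Outside the tiles, $y=r\in K(t)$.

For $t\in I$, (18) gives $8h\le\varepsilon^{1/n}\Lambda(t)$. By (5) and (24), $f\le f^*(t)$ on $W_I\cup W_{I^-}$. For either tile, the last term in (25) is at most $M(8h)^n\le\varepsilon f^*(t)$. This proves (22).

For the converse, take $x(0)=0$, let $K(t)=\mathbb R^3$ for $t\ne T$, and set

$$
K(T)=\{(2\varepsilon\zeta,-2\varepsilon\zeta,\zeta):\zeta\in\mathbb R\}.
$$

For small $h$, define $\Delta$ by $2\varepsilon\Delta=Mh^n/n!$. Consider two commands. Both move $r$ to rest at $(\Delta,\Delta,0)$ along the ramp $\chi(2t/T)$. They then equal $\pm M(1,-1,0)$ on $[T-h,T]$ and vanish otherwise.

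A noncausal competitor can use the same ramp to reach $(0,0,\pm\Delta)$ and then copy the command. This is safe and has peak deviation $\Delta$. For small $h$, all these inputs are bounded by $M$.

The first two coordinates of (23) at time $T$ now force

$$
\Delta+2\varepsilon|y_3(T)\mp\Delta|\le(1+\varepsilon)\Delta.
$$

The two values of $y_3(T)$ therefore differ by at least $\Delta$. By causality, the two states agree at $T-h$. If both inputs are bounded by $U$, then $2Uh^n/n!\ge\Delta$, which is $U\ge M/(4\varepsilon)$. $\blacksquare$

Because the bounds are local in time, they also control integral measures of deviation.

**Corollary 7.** *Under (A1) and (A2), the filters of Theorems 1 and 6 satisfy*

$$
\|y-r\|_{L^p(0,\infty)}\le C\,\|z-r\|_{L^p(0,\infty)}
$$

*for every $1\le p\le\infty$ and every safe output $z$ generated from $x(0)$ by an input bounded by $M$.*

*Proof.* Let $f=|z-r|$, extended by zero to negative times. In the setting of Theorem 1 we have $g\le f$. In both settings it therefore suffices to prove $\|f^*\|_p\le C\|f\|_p$.

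Let $\sigma$ be counted in $f^*(t)$. Put $\ell=(f(\sigma)/M)^{1/n}$ and $J=[\sigma,\sigma+c\ell]$, with $c>0$ to be chosen. Apply to $z-r$ a norm-one functional whose value at time $\sigma$ is $f(\sigma)$. Let $P$ be the Taylor polynomial of degree $n-1$ of the result at $\sigma$. Since $|(z-r)^{(n)}|\le2M$, we have $|P|\le f+c^nf(\sigma)$ on $J$.

By scaling and compactness in the space of polynomials of degree below $n$,

$$
f(\sigma)^{1/2}=|P(\sigma)|^{1/2}\le\frac C{|J|}\int_J|P|^{1/2}
\le\frac C{|J|}\int_Jf^{1/2}+Cc^{n/2}f(\sigma)^{1/2}.
$$

Choose $c$, depending only on $n$, so small that the last term can be absorbed on the left. Since $|t-\sigma|\le(n!)^{1/n}\ell$, we obtain $f^*\le C\,(\mathcal M f^{1/2})^2$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. This operator is bounded on $L^{2p}$, uniformly for $2p\ge2$ [19, Ch. I]. The claim follows. $\blacksquare$

## VII. Interpretation for the Double Integrator

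Take $n=2$, $b=b_T$, and the single-window filter of Remark 2. Then $\phi(\theta)=1-(1-\theta)_+^3$. Whenever $s(a)>0$,

$$
s(a)=\min\{\hat x_2(a)/M,\ T-a\}.
$$

Each correction is thus given the operator's braking time or the time until the barrier is lifted, whichever is shorter.

Suppose that all corrections have deadline $T$. While the filter is active, (16) reduces to

$$
u=u_{\rm nom}-3(u_{\rm nom}+M)+\frac2{T-t}\,(\hat x_2-x_2). \tag{26}
$$

A gain that diverges at $T$, the signature of [1], appears here as a consequence of the deadline. It multiplies the velocity error relative to the nominal motion, whereas the gains in [1] multiply the state. This term can make $u$ exceed $u_{\rm nom}$ before $T$, a possibility that item 3 of Theorem 5 shows to be necessary.

For example, let a vehicle coast at speed $V$ toward a light that turns green at $T$. Suppose it would be a distance $D$ past the line at that time, so that $u_{\rm nom}=0$ and $r(t)=D-V(T-t)$. Assume

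$$
h:=\sqrt{2D/M}<\min\{T,V/M\}.
$$

Then $d(a)=(D-M(T-a)^2/2)_+$, and the filter is idle until $T-h$. On $[T-h,T]$, with $\nu=(T-t)/h$, formula (10) gives

$$
e=D(1-3\nu^2+2\nu^3),\qquad u=3M(1-2\nu).
$$

The vehicle slows, regains its speed, and crosses the line at time $T$ with speed $V$. It loses exactly the distance $D$, and its acceleration never exceeds $3M$ in magnitude.
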